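# Approximate Matrix Multiplication via One Output-Sized Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that approximate the product of two $n\times n$ matrices with a single convolution in an abelian group of order $rn^2$. The two signals consist of signed sums of input entries, and the output is read off the coefficients of the convolution. Uffenheimer and Weinstein showed that when the matrices are embedded through one indexing triplet, the best normalized error is of order $1/r$. We show that for unrestricted placements the optimal error is $\max(0,1-r)+O(n^{-c})$ in *every* finite abelian group, where $c>0$ is an absolute constant. So the speed–accuracy tradeoff disappears once the convolution is as long as the output. For large $n$, one cyclic convolution of length $(1+o(1))n^2$ achieves error $2n^{-0.283}$. The proofs construct simultaneous triple product families whose outputs fill almost the whole group. These constructions are asymptotic and use precomputed placement tables. We also extend the lower bound for one triplet to all finite groups, with $|G|$ replaced by the sum of the fourth powers of the character degrees.

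## 1 Introduction

In approximate matrix multiplication (AMM) we are given $\mathbf A,\mathbf B\in\mathbb R^{n\times n}$ and look for a matrix $\mathbf C$ with small *normalized error*
$$\frac{\mathbb E\,\|\mathbf C-\mathbf{AB}\|_F^2}{\|\mathbf A\|_F^2\,\|\mathbf B\|_F^2}.$$
Sketching achieves error $O(1/r)$ in time $\tilde O(rn^2)$ [Sar06, CW13, Pag13].

Uffenheimer and Weinstein [UW25] studied what can be done with Fourier transforms alone, building on the group-theoretic framework of [CU03, CKSU05]. Their PolyForm algorithm embeds the matrices in an abelian group of order $rn^2$ through three indexing sets, and performs one convolution. They prove that its best error is of order $1/r$ when $r\ll n$. With many convolutions they reach $r^{-1.1}$. They also conjecture that a convolution carrying several products at once may give better tradeoffs.

In all of these bounds the error tends to zero only when $r$ tends to infinity. We ask whether that is necessary.

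**Question 1.1.** Fix $r$ and let $n$ grow. What is the smallest error achievable with one convolution of length $rn^2$? Does it depend on the group?

### 1.1 Our Contributions

In a *single-convolution algorithm* (Definition 2.1), each input coefficient is a signed sum of matrix entries, and each output entry is read from one coefficient. Let $\mathcal E(G,n)$ be the best worst-case error of such an algorithm over $G$. Our main result answers Question 1.1.

**Theorem 1.2 (The Optimal Tradeoff).** There are absolute constants $c,C>0$ such that for every $n$ and every finite abelian group $G$, with $r=|G|/n^2$,
$$\max(0,1-r)\;\le\;\mathcal E(G,n)\;\le\;\max(0,1-r)+Cn^{-c}.$$

In particular, a convolution of length exactly $n^2$ has polynomially small error. For cyclic groups, a slightly longer convolution gives an explicit exponent.

**Theorem 1.3 (One Cyclic Convolution).** There is $\delta>0$ such that the following holds for all large $n$ and every $m\ge n^2+n^{2-\delta}$. Let $w=\lceil n^{0.283}\rceil$.

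1. The exact product of an $n\times w$ matrix and a $w\times n$ matrix can be read off one convolution in $\mathbb Z_m$. Every input coefficient is a matrix entry or zero.
2. There is an unbiased single-convolution algorithm over $\mathbb Z_m$ with error at most $2n^{-0.283}$.

Apart from the convolution, both algorithms take time $O(n^2+|G|)$. They use placement tables that depend only on $G$ and $n$, and we do not count the cost of building these tables. The constants $c$ and $\delta$ are tiny, and we make no claim about practical sizes.

These theorems do not contradict the lower bound of [UW25], which concerns one triplet. For one triplet, that paper also gives a non-abelian bound, which is informative when all non-linear character degrees are large. We prove a bound for the opposite regime.

**Theorem 1.4 (One Triplet in Any Group).** Let $G$ be a finite group with irreducible character degrees $d_\pi$, and let $S,T,U\subseteq G$. The number $\rho$ of solutions to $s's^{-1}\,tt'^{-1}\,uu'^{-1}=1$ with $s,s'\in S$, $t,t'\in T$ and $u,u'\in U$ satisfies
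$$\rho\;\ge\;\frac{(|S||T||U|)^2}{\sum_\pi d_\pi^4}.$$

Consequently, if $|G|=rn^2$ and all degrees are at most $d$, PolyForm has error at least $\frac1{rd^2}-\frac1n$. With one triplet, bounded non-commutativity gains only a constant factor.

**Earlier work.** Unrestricted bilinear algorithms multiply $n\times n^{\alpha}$ by $n^\alpha\times n$ matrices in time $n^{2+o(1)}$. This was shown for $\alpha=0.172$ in [Cop82], and is now known for $\alpha=1/2$ [Uzn26, AvdBZ26], following [Ope26]. With sketching, it gives error $O(n^{-1/2})$ in time $n^{2+o(1)}$. We do not improve that bound. Those algorithms rely on recursive linear encoding and decoding, while Theorem 1.3(1) only copies entries into one convolution.

Laser-method constructions can be phrased as simultaneous triple product families [CKSU05]. Their type restrictions and progression-free sets lose factors that grow with $n$, and Question 1.1 is about exactly those factors. Pratt [Pra23, Corollary 2.9] used the removal lemma to show that the two input supports and the output support of such a family cannot all be dense. We show that the output support can have density $1-|G|^{-c}$.

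### 1.2 Technical Overview

**Nearly perfect packings.** After sketching, it suffices to compute an $n\times w\times n$ product exactly. We cut its output into rectangles and place all the resulting small products in one convolution. The outputs must occupy nearly all of $G$, so every unwanted cross term must land in a very small set. We take this set to consist of *atypical* elements, for instance those with unusually many zero digits.

**Two gadgets.** A *cover* of a group $H$ consists of many near-tilings of $H$ by sumsets $S_i+U_i$, such that the mixed sums $S_i+U_j$ are atypical. It is a variant of the simultaneous double product property of [CKSU05]. We build it from disjoint digit supports, using the hashing method of Coppersmith and Winograd [CW90] with Behrend's spheres [Beh46].

An *isolator* in a group $K$ gives each typical $g$ a large set $T_g$ such that $g+t-t'$ is atypical whenever $t\neq t'$. In $H\times K$, the element $g$ selects one near-tiling, and $T_g$ serves as the inner index. This combination is modelled on the separation step of [Ope26] (see [AvdBZ26, Proposition 3.5]). That step is a degeneration. Ours only deletes variables, and loses a polynomially small fraction of the outputs.

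**Arbitrary groups.** The gadgets handle cyclic groups and the groups $\mathbb Z_p^k$ for fixed $p$. In a direct product of many such groups, the losses would multiply. We therefore allow a few bad coordinates and thin the inner index sets to an error-correcting code.

## 2 Preliminaries

Logarithms are in base 2, $h$ is the binary entropy, and $\|\cdot\|$ is the Euclidean norm. Non-integer set sizes are rounded up.

**Definition 2.1 (Single-Convolution Algorithm).** The algorithm forms $a,b\in\mathbb R^G$, where each coefficient of $a$ is a signed sum of entries of $\mathbf A$, and each coefficient of $b$ is a signed sum of entries of $\mathbf B$. Each entry of $\mathbf C$ is zero or, up to sign, a coefficient of $a*b$. All these choices may be random, but are independent of the input. We write $\mathcal E(G,n)$ for the infimum, over such algorithms, of the normalized error on the worst nonzero input.

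**Definition 2.2 (Packing).** A *$(w,\eta)$-packing* in an abelian group $G$ is a family of triples $(S_i,T_i,U_i)$ of non-empty subsets, with $|T_i|=w$, such that:

- **(P1)** If $s\in S_i$, $t\in T_i$, $u\in U_j$, $t'\in T_j$, $s'\in S_k$, $u'\in U_k$ and
$$(s+t)+(u-t')=s'+u',$$
then $i=j=k$, $s=s'$, $t=t'$ and $u=u'$.
- **(P2)** $\sum_i|S_i||U_i|\ge(1-\eta)|G|$.
- **(P3)** $|S_i|,|U_i|\le\eta\sqrt{|G|}$ for all $i$.

The *output set* is $\bigcup_i(S_i+U_i)$. We call $G$ *$c$-good* if it has a $(|G|^c,|G|^{-c})$-packing.

Condition (P1) is the simultaneous triple product property for the triples $(-S_i,T_i,U_i)$. It implies that the positions $s+t$ are distinct over all triples, and likewise the positions $u-t$ and the positions $s+u$. For example, suppose $s+t=s_1+t_1$ with $(s_1,t_1)$ from triple $j$. Then (P1) applies to $(s+t)+(u-t_1)=s_1+u$ for any $u\in U_j$.

Besides Hoeffding's inequality and the Gilbert–Varshamov bound, we use two facts. The first is
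$$\#\{v\in\mathbb Z^d:\|v\|^2\le 9d\}\le 2^d\binom{4d}{d}\le 32^d,\tag{1}$$
which holds because such vectors have $\|v\|_1\le3d$. The second is the following theorem.

**Theorem 2.3 ([Hax01]).** Suppose a graph has maximum degree at most $\Delta\ge1$, and its vertices are partitioned into classes of size at least $2\Delta$. Then some independent set contains one vertex from each class.

The next lemma moves packings to larger groups. It is proved in Appendix A.

**Lemma 2.4 (Transfer).** Let $G_0$ have a $(w,\eta)$-packing with $\eta\le1/5$.

1. Every finite abelian group containing $G_0$ has a $(w,2\sqrt\eta)$-packing.
2. If $G_0$ is cyclic and $m\ge|G_0|/\eta^2$, then $\mathbb Z_m$ has a $(w,5\eta)$-packing.

## 3 From Packings to Algorithms

**Lemma 3.1 (Lower Bound).** $\mathcal E(G,n)\ge1-|G|/n^2$.

*Proof.* Fix the random choices. The output then lies in a subspace $V$ of dimension at most $|G|$. For the matrix units $\mathbf A=E_{i1}$ and $\mathbf B=E_{1j}$ we have $\mathbf{AB}=E_{ij}$, and
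$$\sum_{i,j}\operatorname{dist}(E_{ij},V)^2=n^2-\dim V.$$
Now average over $i$, $j$ and the random choices. ∎

**Lemma 3.2.** Let $G$ have a $(w,\eta)$-packing with $\eta\le1/14$, and let $r=|G|/n^2$.

1. For $\mathbf X$ of size $n\times w$ and $\mathbf Y$ of size $w\times n$, at least $\min(1,r-14\eta)\,n$ rows of $\mathbf{XY}$ can be read off one convolution in $G$. Every input coefficient is a matrix entry or zero.
2. $\mathcal E(G,n)\le\max(0,1-r+14\eta)+2/w$.

*Proof.* (1) Given matrices $\mathbf X_i$ indexed by $S_i\times T_i$ and $\mathbf Y_i$ indexed by $T_i\times U_i$, place $\mathbf X_i(s,t)$ at $s+t$ and $\mathbf Y_i(t,u)$ at $u-t$. By (P1), the coefficient of the convolution at $s+u$ is $(\mathbf X_i\mathbf Y_i)(s,u)$. So triple $i$ can compute any submatrix of $\mathbf{XY}$ with at most $|S_i|$ rows and $|U_i|$ columns. It remains to arrange these rectangles.

Suppose $r\le4$. By (P3), all sides are at most $2\eta n$. Sort the rectangles by decreasing height and place them on shelves, closing a shelf as soon as its width reaches $n$. Let $y_j$ be the smallest height on the $j$-th closed shelf. That shelf covers $y_j$ full rows, and all heights on the next shelf are at most $y_j$. Every shelf has width at most $(1+2\eta)n$. By (P2),
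$$(1-\eta)rn^2\le(1+2\eta)n\Big(2\eta n+\sum_jy_j\Big).$$
Hence $\sum_jy_j\ge\big((1-3\eta)r-2\eta\big)n\ge(r-14\eta)n$.

If $r>4$, pad the matrices to size $n'=\lceil\sqrt{|G|}/2\rceil$. Condition (P3) gives $\sqrt{|G|}\ge14$, so $2\le|G|/n'^2\le4$. The previous case then covers all rows.

(2) Let $\Pi$ be an $n\times w$ CountSketch matrix: each row has one random sign in a random column, independently. For $x,y\in\mathbb R^n$, the estimate $x^\top\Pi\Pi^\top y$ has mean $x^\top y$ and variance
$$\frac1w\sum_{j\ne k}\big(x_j^2y_k^2+x_jy_jx_ky_k\big)\le\frac2w\|x\|^2\|y\|^2.$$
Apply part (1) to $\mathbf X=\mathbf A\Pi$ and $\mathbf Y=\Pi^\top\mathbf B$, with the rows in uniformly random order. Output zero on the rows that are missed.

The computed rows contribute at most $2/w$ to the error. Each row is missed with probability at most $\max(0,1-r+14\eta)$, and $\|\mathbf{AB}\|_F\le\|\mathbf A\|_F\|\mathbf B\|_F$. ∎

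## 4 Nearly Perfect Packings

### 4.1 Covers and Isolators

**Definition 4.1 (Cover).** A *$(D,\eta)$-cover* of an abelian group $H$ is a set $Z_H\subseteq H$ together with pairs $(S_i,U_i)$ of non-empty subsets, each pair carrying one of $D$ labels, such that:

- **(C1)** For each label, the sums $s+u$ over the pairs with that label are distinct, lie in $Z_H$, and number at least $(1-\eta)|H|$.
- **(C2)** $(S_i+U_j)\cap Z_H=\emptyset$ whenever $i\ne j$.
- **(C3)** $|S_i|,|U_i|\le\eta\sqrt{|H|}$.

**Definition 4.2 (Isolator).** A *$(w,\eta)$-isolator* in an abelian group $K$ is a set $Z_K$ of size at least $(1-\eta)|K|$, together with a $w$-element set $T_g\subseteq K$ for each $g\in Z_K$, such that $g+t-t'\notin Z_K$ for all distinct $t,t'\in T_g$.

**Lemma 4.3.** If $H$ has a $(D,\eta)$-cover, $K$ has a $(w,\eta')$-isolator and $|K|\le D$, then $H\times K$ has a $(w,\eta+\eta')$-packing.

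*Proof.* Identify $Z_K$ with a set of labels. For each pair $i$ whose label $g$ lies in $Z_K$, take the triple
$$\big(S_i\times\{g\},\ \ \{0\}\times T_g,\ \ U_i\times\{0\}\big).$$
Conditions (P2) and (P3) are immediate.

Consider an equation as in (P1). Its $H$-coordinate reads $s+u=s'+u'\in Z_H$, so $i=j$ by (C2). Its $K$-coordinate then reads $g+t-t'=g'$, where $t,t'\in T_g$ and $g'\in Z_K$ is the label of $k$. This forces $t=t'$ and $g=g'$. The pairs $i$ and $k$ now have the same label, so (C1) gives $i=k$, $s=s'$ and $u=u'$. ∎

### 4.2 Constructing Isolators

**Lemma 4.4.** The following hold as $d\to\infty$.

1. For every $\varepsilon>0$ there is an odd $L$ such that $\mathbb Z_{L^d}$ has an $(L^{(1-\varepsilon)d},2^{-\Omega(d)})$-isolator.
2. For every fixed prime $p$, the group $\mathbb Z_p^d$ has a $(2^{d/(3p)},2^{-\Omega(d)})$-isolator.

*Proof.* (1) Let $L=k\ell$, where $k\ge6/\varepsilon$ and $\ell$ are odd and $\ell$ is large. Identify each element with its vector of $d$ digits in base $L$. Call a digit *interior* if it lies in $[\ell,L-\ell)$, which happens with probability $1-2/k$.

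Let $Z_K$ consist of those $g$ that have at least $(1-3/k)d$ interior digits and for which $\|g\|^2$ is within $d$ of its mean. By Hoeffding's inequality, $Z_K$ has density $1-2^{-\Omega(d)}$.

Fix $g\in Z_K$. Consider the vectors $t$ with entries in $\{0,\dots,\ell-1\}$ supported on the interior positions of $g$. The inner product $\langle g,t\rangle$ takes at most $dL^2$ values. Keep the vectors with the most frequent value, and greedily select a subset $T_g$ with all squared distances greater than $9d$. By (1),
$$|T_g|\ge\frac{\ell^{(1-3/k)d}}{dL^2\,32^d}\ge L^{(1-\varepsilon)d}$$
for large $\ell$ and $d$.

For distinct $t,t'\in T_g$, forming $g+t-t'$ involves no carries, and $t-t'$ is orthogonal to $g$. Hence $\|g+t-t'\|^2>\|g\|^2+9d$, and $g+t-t'\notin Z_K$.

(2) Let $Z_K$ consist of the vectors whose number of zeros is within $d/(20p)$ of $d/p$. Its density is again $1-2^{-\Omega(d)}$. For $g\in Z_K$ with zero set $J$, take a code $T_g\subseteq\{0,1\}^J$ with distance greater than $|J|/9$ and size at least
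$$2^{(1-h(1/9))|J|}\ge2^{d/(3p)}.$$
For distinct $t,t'\in T_g$, passing from $g$ to $g+t-t'$ removes more than $|J|/9>d/(10p)$ zeros. So $g+t-t'\notin Z_K$. ∎

### 4.3 Constructing Covers

For an integer $q\ge4$, define
$$\sigma_q=\frac{q-1}{q}-\frac{q+1}{2q}\,h\!\Big(\frac2{q+1}\Big).$$
Then $\sigma_q\ge\frac{q-3}{2q}>0$, and $\sigma_{16}=0.65989\ldots$

**Lemma 4.5.** Fix $q\ge4$ and $0<\sigma<\sigma_q$. Let $H=\mathbb Z_{q^N}$, or let $H=F^N$ for an abelian group $F$ of order $q$. As $N\to\infty$, the group $H$ has a $(2^{\sigma N},2^{-\Omega(N)})$-cover.

*Proof.* Put $\nu=1-1/q$, $\tau=\nu-\sigma_q$, $\varepsilon=(\sigma_q-\sigma)/5$ and $D=\lceil2^{\sigma N}\rceil$. Throughout, $N$ is large.

**Step 1: the hash range.** Choose a large odd constant $L$, and let $d=\lceil(\tau+2\varepsilon)N/\log(L/32)\rceil$. Then
$$L^d\le2^{(\tau+3\varepsilon)N},\qquad(32/L)^d\le2^{-(\tau+2\varepsilon)N}.\tag{2}$$
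Let $\Omega=\mathbb Z_L^d$, with entries represented in $\{0,\dots,L-1\}$. For $\omega\in\Omega$, put $\lambda(\omega)=\lfloor\omega/2\rfloor$ and $\mu(\omega)=\lceil\omega/2\rceil$, entrywise.

Call $\omega$ *regular* if $\|\lambda(\omega)\|^2$ and $\|\mu(\omega)\|^2$ are each within $d$ of their means. By Hoeffding's inequality, the irregular fraction is at most $2^{-2\beta N}$ for some constant $\beta>0$. Call two elements *close* if their squared distance is at most $9d$.

*Claim 1. If $\omega$, $\omega'$ and $\omega''=\lambda(\omega)+\mu(\omega')$ are all regular, then $\lambda(\omega)$ and $\mu(\omega')$ are close.*

Since $L$ is odd, the sum defining $\omega''$ does not wrap around. The parallelogram law gives
$$\|\lambda(\omega)-\mu(\omega')\|^2-\|\lambda(\omega'')-\mu(\omega'')\|^2=2\big(\|\lambda(\omega)\|^2+\|\mu(\omega')\|^2-\|\lambda(\omega'')\|^2-\|\mu(\omega'')\|^2\big).$$
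The right side is at most $8d$, and $\|\lambda(\omega'')-\mu(\omega'')\|^2\le d$. This proves the claim.

**Step 2: supports.** Each $z\in H$ is a string of $N$ digits, in base $q$ in the cyclic case. Let $\operatorname{supp}z$ be the set of positions of its nonzero digits. In the cyclic case put $\xi(z)=\sum_{i\in\operatorname{supp}z}(z_i-q/2)$. In the other case put $\xi(z)=0$. For a small constant $\gamma>0$, we use the following terms.

- A set $R\subseteq[N]$ is *typical* if $\big||R|-\nu N\big|\le\gamma N$.
- An element $z$ is *typical* if its support is typical and $|\xi(z)|\le2\gamma N$.
- A set $P\subseteq[N]$ is a *half-set* if $\big||P|-\nu N/2\big|\le\gamma N$.
- Half-sets $P,Q$ are *compatible* if $|P\cap Q|\le11\gamma N$.

Also let
$$X_P=\{x\in H:\operatorname{supp}x=P,\ |\xi(x)|\le\gamma N\},\qquad E=\{e\in\mathbb Z^N:\|e\|_1\le11\gamma N\}.$$

Choose $\gamma\le\min(\varepsilon,1/(4q))$ so small that $|E|\le2^{\beta N}$ and each half-set is compatible with at most $2^{(\tau+\varepsilon)N}$ half-sets. The second requirement can be met because, as $\gamma\to0$, the exponential rate of this count tends to $(1-\nu/2)\,h\big(\nu/(2-\nu)\big)=\tau$.

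*Claim 2. Let $P,Q$ be half-sets, $x\in X_P$ and $y\in X_Q$. If $z=x+y$ is typical with support $R$, then $e=1_P+1_Q-1_R$ lies in $E$, and $P,Q$ are compatible.*

We have $\sum_ie_i\le3\gamma N$. The negative entries of $e$ equal $-1$ and occur on $R\setminus(P\cup Q)$. In $F^N$ this set is empty. In $\mathbb Z_{q^N}$, each of its positions receives a carry. If the addition produces $\kappa$ carries, then
$$(q-1)\kappa\le\sum_i(x_i+y_i-z_i)=\frac q2\sum_ie_i+\xi(x)+\xi(y)-\xi(z)\le\Big(\frac{3q}2+4\Big)\gamma N.$$
So $\kappa\le4\gamma N$. In both cases $\|e\|_1\le3\gamma N+8\gamma N$. Finally, $e_i\ge1$ on $P\cap Q$. This proves the claim.

**Step 3: hashing.** Draw independent uniform $v_0,v_0',v_1,\dots,v_N\in\Omega$, and define
$$\phi(P)=v_0+\sum_{i\in P}v_i,\qquad\phi'(Q)=v_0'+\sum_{i\in Q}v_i,\qquad\psi(R)=v_0+v_0'+\sum_{i\in R}v_i.$$
Call $R$ *stable* if $\psi(R)+\sum_ie_iv_i$ is regular for every $e\in E$, including $e=0$. Each of these sums is uniform, so a given $R$ is unstable with probability at most $2^{-\beta N}$.

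Fix a typical $R$. A *split* of $R$ is an ordered partition $(P,Q)$ with $|P|=\lfloor|R|/2\rfloor$. Both parts are half-sets. A split is *matched* if $\phi(P)=\lambda(\psi(R))$, in which case $\phi'(Q)=\mu(\psi(R))$. It is *clean* if both of the following hold:

- no half-set $Q'\neq Q$ compatible with $P$ has $\phi'(Q')$ close to $\phi(P)$;
- no half-set $P'\neq P$ compatible with $Q$ has $\phi(P')$ close to $\phi'(Q)$.

Conditioned on $\psi(R)$, the values $\phi(P)$ are uniform and pairwise independent. By (2), the expected number of matched splits is
$$M=\binom{|R|}{\lfloor|R|/2\rfloor}L^{-d}\ge\frac{2^{(\sigma+\varepsilon)N}}{N+1}\ge4D.$$
By Chebyshev's inequality, there are fewer than $M/2$ of them with probability at most $4/M$.

Whether $(P,Q)$ is matched depends only on $(\phi(P),\phi'(Q))$, and this pair is independent of $(v_1,\dots,v_N)$. Conditioned on the pair, $\phi'(Q')$ is therefore uniform for each $Q'\ne Q$, and $\phi(P')$ is uniform for each $P'\neq P$. By (1) and (2), a matched split is unclean with probability at most
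$$2\cdot2^{(\tau+\varepsilon)N}(32/L)^d\le2\cdot2^{-\varepsilon N}.$$
By Markov's inequality, more than $M/4$ splits are matched and unclean with probability at most $8\cdot2^{-\varepsilon N}$.

Call $R$ *usable* if it is typical, stable, and has at least $D$ clean matched splits. We have shown that each typical $R$ is usable with probability $1-2^{-\Omega(N)}$. The support of a uniform $z\in H$ is typical with probability $1-2^{-\Omega(N)}$. So we can fix the hash vectors such that a $1-2^{-\Omega(N)}$ fraction of $H$ has usable support.

**Step 4: the cover.** Let $Z_H$ be the set of typical elements with stable support. For each usable $R$, choose $D$ clean matched splits and give them the $D$ different labels. The pairs of the cover are the corresponding $(X_P,X_Q)$.

For (C1), note that $P$ and $Q$ are disjoint. So the sums in $X_P+X_Q$ are distinct, have support $R$, and lie in $Z_H$. By Hoeffding's inequality they make up a $1-2^{-\Omega(N)}$ fraction of the elements with support $R$. Each label occurs once for each usable $R$, so (C1) follows.

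For (C3), we have $|X_P|\le q^{(\nu/2+\gamma)N}\le q^{-N/(4q)}\sqrt{|H|}$, and likewise for $X_Q$.

For (C2), let $(P,Q)$ and $(P',Q')$ be chosen splits of $R$ and $R'$. Suppose $X_P+X_{Q'}$ contains some $z\in Z_H$, with support $R''$. By Claim 2, the sets $P$ and $Q'$ are compatible, and $e=1_P+1_{Q'}-1_{R''}\in E$. Since $R''$ is stable, the element
$$\lambda(\psi(R))+\mu(\psi(R'))=\phi(P)+\phi'(Q')=\psi(R'')+\sum_ie_iv_i$$
is regular. So are $\psi(R)$ and $\psi(R')$. By Claim 1, $\phi(P)$ and $\phi'(Q')$ are close. Since $(P,Q)$ is clean, $Q'=Q$. Since $(P',Q')$ is clean, $P=P'$. The two splits therefore coincide. ∎

### 4.4 Cyclic and Elementary Abelian Groups

**Theorem 4.6.**

1. There is $\delta>0$ such that $\mathbb Z_m$ has an $(m^{0.1415},m^{-\delta})$-packing for all large $m$.
2. For each prime $p$ there is $c_p>0$ such that $\mathbb Z_p^k$ is $c_p$-good for all large $k$.

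*Proof.* (1) Let $N=\lfloor(\log m)/4.66\rfloor$. Apply Lemma 4.5 to $H=\mathbb Z_{16^N}$ with $\sigma=0.6598$. Apply Lemma 4.4(1) with $\varepsilon=10^{-4}$ to $K=\mathbb Z_{L^d}$, where $d$ is maximal with $L^d\le2^{\sigma N}$.

Since $L$ is odd, $H\times K$ is cyclic, and its order is at most $2^{4.6598N}$. By Lemma 4.3 it has a $(2^{0.6597N},2^{-\beta N})$-packing for some constant $\beta>0$, which we may take to be at most $10^{-4}$. Since $m\ge2^{4.66N}$, Lemma 2.4(2) transfers this packing to $\mathbb Z_m$. Finally, $0.6597/4.66>0.1415$.

(2) Let $N=\lfloor k/3\rfloor$, $q=p^2$ and $\sigma=\sigma_q/2$. Take $H=(\mathbb Z_p^2)^N$ and $K=\mathbb Z_p^d$, with $d=\lfloor\sigma N/\log p\rfloor\le N$. Lemmas 4.3, 4.4(2) and 4.5 give a $(2^{\Omega(k)},2^{-\Omega(k)})$-packing in $H\times K$. This is a subgroup of $\mathbb Z_p^k$, so Lemma 2.4(1) applies. ∎

*Proof of Theorem 1.3.* Use the packing of Theorem 4.6(1). We have $m^{0.1415}\ge n^{0.283}$, and for large $n$,
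$$r-14m^{-\delta}\ge1+n^{-\delta}-14n^{-2\delta}\ge1.$$
So Lemma 3.2 computes every row. The output of the approximate algorithm is exactly $\mathbf A\Pi\Pi^\top\mathbf B$, which is unbiased. ∎

## 5 Arbitrary Abelian Groups

**Lemma 5.1 (Products).** Let $0<c\le1$. If $G_1,\dots,G_k$ are $c$-good and each has order at least $2^{40/c^2}$, then $G=G_1\times\dots\times G_k$ is $(c^2/40)$-good.

*Proof.* Put $m_j=|G_j|$, $m=|G|$, $\varepsilon=c/20$, and $m_J=\prod_{j\in J}m_j$ for $J\subseteq[k]$. The assumption on the orders gives $2^k\le m^{c\varepsilon/2}$. Call $J$ *light* if $m_J\le m^\varepsilon$.

Let $Z_j$ be the output set of the packing in $G_j$. Let $Z$ consist of those $z\in G$ for which $\{j:z_j\notin Z_j\}$ is light. For uniform $z$, this set equals a given $J$ with probability at most $m_J^{-c}$. Hence
$$|Z|\ge(1-2^km^{-c\varepsilon})\,m\ge(1-m^{-c\varepsilon/2})\,m.$$

To the packing in $G_j$, add a *dummy* triple $(\{z\},\{0\},\{0\})$ for each $z\notin Z_j$. Form all products $(S,T,U)$ of one triple per coordinate such that the set of dummy coordinates is light. The sums $S+U$ are direct and partition $Z$. Moreover,
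$$|S|,|U|\le m^{1/2-c},\qquad|T|\ge m^{c(1-\varepsilon)}\ge m^{19\varepsilon}.$$
This gives (P2) and (P3). We shrink the sets $T$ to obtain (P1).

A *letter* in coordinate $j$ is a triple of $G_j$, possibly dummy, together with an element of its middle set. The positions $s+t$ of a packing are distinct, so there are at most $2m_j\le m_j^2$ letters. A *word* is a product triple together with some $t\in T$. It has one letter in each coordinate.

Join two distinct words by an edge if the set $J$ of coordinates where they differ has $m_J\le m^{3\varepsilon}$. All degrees are at most $2^km^{6\varepsilon}$, and hence at most $\Delta=\lfloor m^{7\varepsilon}\rfloor$. Among the words of each product triple, form $\lceil m^\varepsilon\rceil$ disjoint classes of size $2\Delta$, and discard the other words. By Theorem 2.3, we can choose one word from each class with no two chosen words adjacent. Shrink each $T$ to its chosen elements.

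Now suppose $(s+t)+(u-t')=z\in Z$, where $t$ and $t'$ come from two chosen words. Consider a coordinate $j$ in which neither word is dummy and $z_j\in Z_j$. There, (P1) for $G_j$ forces the two letters to agree. So the words differ only within a union of three light sets. They are not adjacent, so they are equal.

Thus $z=s+u$ within a single product triple. The sums $S+U$ are direct and disjoint, so (P1) holds. As $c\varepsilon/2=c^2/40$, the proof is complete. ∎

**Theorem 5.2.** There is an absolute constant $c>0$ such that every sufficiently large finite abelian group is $c$-good.

*Proof.* By Theorem 4.6(1) and Lemma 5.1, there are constants $m_*$ and $c_1>0$ such that every product of cyclic groups of orders at least $m_*$ is $c_1$-good.

Write $G$ as a product of cyclic groups of prime-power order. If the factors of order at least $m_*$ have product of order at least $|G|^{1/2}$, let $G_0$ be this product.

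Otherwise, at least $\log|G|/(2\log m_*)$ factors have order less than $m_*$. Some prime $p<m_*$ accounts for at least a $1/m_*$ fraction of them. So $G$ contains a subgroup $G_0\cong\mathbb Z_p^k$ with $k=\Omega(\log|G|)$. Theorem 4.6(2) applies to it, and only finitely many primes $p$ can arise.

In both cases $|G_0|\ge|G|^{c_2}$ and $G_0$ is $c_3$-good, for absolute constants $c_2,c_3>0$. Lemma 2.4(1) finishes the proof. ∎

*Proof of Theorem 1.2.* The lower bound is Lemma 3.1. The zero output has error at most 1. This handles bounded $n$, by the choice of $C$. It also handles $|G|<n$, since then $1\le1-r+1/n$. In the remaining case, Theorem 5.2 and Lemma 3.2 give error at most $\max(0,1-r)+16n^{-c}$. ∎

## 6 A Lower Bound for One Triplet

*Proof of Theorem 1.4.* Let $\Phi$ be the $0/1$ matrix with rows $(s,t,u)$ and columns $(s',t',u')$, both ranging over $S\times T\times U$, whose ones mark the solutions. Its diagonal entries are all 1, and $\|\Phi\|_F^2=\rho$. By Fourier inversion, its entries equal
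$$\frac1{|G|}\sum_\pi d_\pi\operatorname{Tr}\Big(\pi(s')\,\pi(s^{-1}t)\,\pi(t'^{-1})\,\pi(u)\,\pi(u'^{-1})\Big).$$
So every column is a linear combination of the functions
$$(s,t,u)\mapsto\pi(s^{-1}t)_{ij}\,\pi(u)_{kl}.$$
There are $\sum_\pi d_\pi^4$ such functions, which bounds the rank of $\Phi$. The theorem now follows from the standard inequality $|\operatorname{Tr}\Phi|^2\le\operatorname{rank}(\Phi)\,\|\Phi\|_F^2$. ∎

On independent random sign matrices, each non-diagonal solution adds exactly 1 to the expected squared error of PolyForm. Its normalized error on these inputs is thus $(\rho-n^3)/n^4$. Since $\sum_\pi d_\pi^4\le d^2|G|$, this is at least $\frac1{rd^2}-\frac1n$, as stated in the introduction.

**Remark 6.1.** For abelian groups, Theorem 1.4 recovers [UW25, Corollary 5.4]. For triples with the exact triple product property, it gives $|S||T||U|\le\sum_\pi d_\pi^4$.

The bound is asymptotically attained by the construction in [CKSU05, Section 2] that beats the sum of the cubes. That construction has three sets of size $2m(m-1)$ with the triple product property in $\mathbb Z_m^3\wr\mathbb Z_2$, where $\sum_\pi d_\pi^4\le8m^6$.

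## 7 Towards the Optimal Exponent

Theorem 1.2 determines the limiting tradeoff, but we have not determined the best exponent of $n$ in the error. For packings there is a simple ceiling.

Condition (P1) makes each sum $S_i+T_i+U_i$ direct, so $|S_i||U_i|\le|G|/w$. Distinctness of the input positions gives $\sum_i|S_i|\le|G|/w$ and $\sum_i|U_i|\le|G|/w$. By Cauchy–Schwarz,
$$(1-\eta)|G|\le\sum_i|S_i||U_i|\le\sqrt{|G|/w}\,\sum_i\sqrt{|S_i||U_i|}\le(|G|/w)^{3/2}.$$
So for $|G|=(1+o(1))n^2$ and $\eta=o(1)$, the best exponent of $w$ lies between $0.283$ and $2/3$. Closing this gap is open, as is finding comparable packings at practical sizes.

## Appendix A: Omitted Proofs

*Proof of Lemma 2.4(1).* Let $G\supseteq G_0$, $\Gamma=G/G_0$ and $\Lambda=\eta^{-1/2}\ge2$. We first find $V,W\subseteq\Gamma$ whose sum is direct, with
$$|V||W|\ge(1-1/\Lambda)|\Gamma|,\qquad|V|,|W|\le\Lambda\sqrt{|\Gamma|}.$$
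This is trivial if $|\Gamma|=1$. Otherwise, list the cyclic factors of $\Gamma$ and cut at the first one where the running product exceeds $\sqrt{|\Gamma|}$. This gives $\Gamma=\Gamma_1\times\mathbb Z_m\times\Gamma_2$ with $|\Gamma_1|,|\Gamma_2|\le\sqrt{|\Gamma|}$.

Put $x=\sqrt{|\Gamma|}/|\Gamma_1|$ and $y=\sqrt{|\Gamma|}/|\Gamma_2|$, so that $xy=m$. By symmetry, assume $x\le y$. If $x\le\Lambda$, take $V=\Gamma_1$ and $W=\mathbb Z_m\times\Gamma_2$. Otherwise let $a=\lfloor x\rfloor$, and take
$$V=\Gamma_1\times\{0,\dots,a-1\},\qquad W=\{ja:0\le j<\lfloor m/a\rfloor\}\times\Gamma_2.$$
Both sets have size at most $2\sqrt{|\Gamma|}$, and $a\lfloor m/a\rfloor\ge m-x\ge(1-1/\Lambda)m$.

Lift $V$ and $W$ to sets of coset representatives in $G$, and use the triples $(S_i+V,\,T_i,\,U_i+W)$. Reducing an equation of (P1) modulo $G_0$ shows that the $V$-parts agree and the $W$-parts agree. What remains is an equation of (P1) in $G_0$. Conditions (P2) and (P3) hold with parameter $2\sqrt\eta$. ∎

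*Proof of Lemma 2.4(2).* Let $m_0=|G_0|$, and represent $G_0$ by the integers in $[0,m_0)$. Put $a=\lfloor\sqrt{m/m_0}\rfloor-1$ and $I=\{0,\dots,a-1\}$. In $\mathbb Z_m$, use the triples
$$(S_i+m_0I,\ \ T_i,\ \ U_i+am_0I).$$
As integers, the two sides of an equation of (P1) differ by less than $3m_0+(a^2-1)m_0\le(a+1)^2m_0\le m$. So equality modulo $m$ implies equality in $\mathbb Z$. Reducing modulo $m_0$ shows that the triples and the low parts agree. The high parts then agree, because $I+aI$ is direct.

Finally, $(1-2\eta)\sqrt{m/m_0}\le a\le\sqrt{m/m_0}$. This gives (P3), and the number of outputs is at least $(1-\eta)(1-2\eta)^2m\ge(1-5\eta)m$. ∎
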